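# Speed Scaling on Unrelated Servers with Precedence Constraints: The Price of Each Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs arrive over time at a set of unrelated servers with tunable speeds, where speed $s$ draws power $s^\alpha$. Each job has any number of preemptable tasks with precedence constraints among them, and is fully revealed on arrival. The objective is flow time plus energy. We determine how the best competitive ratio grows with $\alpha$ when computation is unrestricted. Suppose that $\alpha\ge2$, that no chain has more than $d$ tasks, and that neither the algorithm nor the optimum migrates tasks. We give a deterministic algorithm with ratio $O_d(\alpha^{d+1}/\log^{d-1}\alpha)$ for both job based and task based weighted flow time. The ratio does not depend on the task sizes or on the number of servers, jobs or tasks. For job based flow time, every randomized algorithm has ratio $\Omega_d(\alpha^{d+1}/\log^{d}\alpha)$, even with migration. For MapReduce jobs without migration, the optimal ratio is therefore $\alpha^3$ up to logarithmic factors. With no bound on $d$, the optimal job based ratio is $\alpha^{\Theta(\alpha)}$, with or without migration.

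## I. Introduction

A job in a system such as MapReduce [1] runs in stages. Each stage has many parallel tasks, and it can begin only when the previous stage has ended. The servers are rarely interchangeable: their hardware differs, and a task may be tied to the few servers that store its data. This is captured by *unrelated* servers, where the size of a task depends on the server that executes it.

When speeds are tunable [2], running faster reduces delay at the price of power $P(s)=s^\alpha$. The standard objective is *flow time plus energy* [3]. With multi-task jobs, flow time can be *job based*, counted until the last task of the job ends, or *task based*, counted separately for every task. An online algorithm is judged by its competitive ratio against the offline optimum $\mathsf{OPT}$.

For jobs with a single task, the problem is well understood. A constant ratio is possible on one server with unit weights [4]. With weights, the ratio $O(\alpha^2)$ is achievable for heterogeneous power functions [5] and for unrelated servers [6]. Devanur and Huang [7] improved this to $O(\alpha/\log\alpha)$.

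Much less is known with precedence constraints. The most relevant work is that of Vaze and Nair [8], who study MapReduce jobs on identical servers with migration and ask for ratios that are independent of the number of jobs and servers. Their job based guarantee needs all jobs to be present at time $0$. Their task based guarantees either grow with a ratio of task sizes or need $\alpha<2$. Also on identical servers, Sun et al. [9] obtain a ratio depending only on $\alpha$ for jobs made of phases of uniform parallelism, and [10], [11] treat general precedence graphs at fixed speed using speed augmentation.

For MapReduce jobs on non-identical servers, Moseley et al. [12] give an online algorithm with speed augmentation for jobs with one map task and one reduce task. Jobs with many tasks have been studied offline, for weighted completion time, both at fixed speed [13] and with an energy budget and preassigned servers [14]. We know of no earlier competitive algorithm for flow time plus energy with multi-task jobs on unrelated servers.

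Let the *depth* of a job be the number of tasks on its longest chain, so that MapReduce jobs have depth $2$. Jobs are revealed fully on arrival, preemption is allowed, and running time is not restricted. Our contributions are as follows.

1. For $\alpha\ge 2$ and depth at most $d$, we give a deterministic non-migratory algorithm with ratio $14\,\alpha\ln\alpha\,(19\alpha/\ln\alpha)^d$ against the non-migratory optimum (Theorem 1). It covers job based and task based flow time with arbitrary positive weights.

2. For every fixed $d$, every randomized algorithm for job based flow time plus energy has ratio $\Omega_d(\alpha\,(\alpha/\log\alpha)^d)$, even if it may migrate tasks (Theorem 2). The two bounds differ by a factor $O_d(\log\alpha)$, so the exponent $d+1$ is exact.

3. For arbitrary depth, the optimal job based ratio lies between $\frac13(\sqrt\alpha/21)^\alpha$ and $(\alpha/\ln2)^\alpha$ for every $\alpha>1$, with or without migration (Theorem 3). The upper bound also holds for task based flow time. It therefore gives a ratio depending only on $\alpha$ in the model of [8], with none of the three restrictions above.

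The upper bound in item 3 is a direct adaptation of the greedy analysis for online load balancing [15], [16], which has been used for speed scaling in [17] and for network design in [18]. That argument inherently gives a ratio exponential in $\alpha$. Our main results show that this is avoidable at every fixed depth, and unavoidable in general.

The technical difficulty is that a job waits for its slowest task. Guarantees on the average delay of tasks, as in [6], [7], are then not enough. We give every task a hard time window, and choose servers and windows greedily using the potential function of a system of *virtual queues*. The key step, Lemma 3, compares the greedy choice with a copy of $\mathsf{OPT}$ whose flow times are stretched by a heavy-tailed random factor. Dispatching by marginal cost follows [6], [7], and bounding energy through a maximal function follows Bansal, Kimbrel and Pruhs [19].

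The lower bounds use three classical devices: repeated halving of the server set [20], [21], streams of small jobs that keep a backlog alive [22], and the accumulation of load over nested intervals [2].

## II. System Model

There are $K$ servers, each with power function $P(s)=s^\alpha$, and finitely many jobs. Job $j$ arrives at time $a_j$ with a set $\mathrm{Job}_j$ of tasks and a partial order $\prec$ on them. If $v'\prec v$, then $v$ cannot start until $v'$ is complete. Task $v$ has size $p_{iv}\in(0,\infty]$ on server $i$, and this size is finite for at least one $i$. Power functions $c_is^\alpha$ are covered by rescaling the sizes. All of this data is revealed at time $a_j$.

**Definition 1.** The *stage* $\ell(v)$ of a task $v$ is the number of tasks on the longest chain ending at $v$. The *depth* of the input is the largest stage of any task.

Tasks may be preempted, and a server may divide its speed among several tasks. *Without migration*, each task is executed entirely by one server. *With migration*, work $y$ on server $i$ completes a fraction $y/p_{iv}$ of task $v$, and no two servers work on $v$ at the same time.

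The flow time $f_v$ of a task $v\in\mathrm{Job}_j$ is its completion time minus $a_j$. Job $j$ incurs the delay cost $\|(f_v)_{v\in\mathrm{Job}_j}\|_j$, where $\|\cdot\|_j$ is a monotone norm revealed with the job. Job based flow time is the case $w_j\max_vf_v$, and task based flow time is the case $\sum_vw_vf_v$. If server $i$ runs at speed $s_i(t)$, the total cost is

$$C=F+E,\qquad F=\sum_j\|(f_v)\|_j,\qquad E=\sum_i\int s_i(t)^\alpha dt .$$

The competitive ratio of an algorithm is the supremum of $\mathbb E[C]/C^{\mathsf{OPT}}$ over all $K$ and all inputs. Quantities of $\mathsf{OPT}$ carry the superscript $o$. Our upper bounds hold against any feasible schedule, so it does not matter whether the optimum is attained.

**Remark 1.** Multiplying all sizes and speeds by $x$, and all weights by $x^\alpha$, multiplies every cost by $x^\alpha$. Equal weights are therefore equivalent to unit weights.

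We use two standard inequalities. For $g\ge0$ on $\mathbb R$, let $\mathcal Mg(t)=\sup_{h>0}\frac1h\int_{t-h}^tg$.

**Proposition 1** (Hardy and Littlewood [23]). *For $\alpha>1$, $\int(\mathcal Mg)^\alpha\le\left(\frac{\alpha}{\alpha-1}\right)^\alpha\int g^\alpha$.*

For $\alpha\ge2$, the constant is at most $4$. Next, consider a collection of (server, time interval) pairs of fixed total length $\tau$, on which the expected energy is at most $B$. By Hölder's inequality,

$$\mathbb E[\text{work done on the collection}]\le\tau\,(B/\tau)^{1/\alpha}.\tag{1}$$

## III. Bounded Depth: An Online Algorithm

In this section $\alpha\ge2$, and neither the algorithm nor $\mathsf{OPT}$ migrates tasks. Let

$$\rho=\frac{19\alpha}{\ln\alpha},\qquad\kappa=\frac{\rho+8}{\rho-1}.$$

**Definition 2.** A *plan* for job $j$ gives each of its tasks $v$ a server $i(v)$ and a *horizon* $T_v>0$, such that $T_{v'}\le T_v$ whenever $v'\prec v$.

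Each server keeps a virtual queue, which ignores precedence and is used only for accounting. Adopting a plan at time $a_j$ adds, for every $v\in\mathrm{Job}_j$, volume $p_{i(v)v}$ with horizon $T_v$ to the queue of server $i(v)$. Let $V_i(t,u)$ be the volume in queue $i$ at time $t$ whose horizon is at most $u$. The queue is drained, smallest horizon first, at the *virtual speed* $\sigma_i(t)$ given by

$$\sigma_i(t)^{\alpha-1}=\int_0^\infty\left(\frac{V_i(t,u)}{u}\right)^{\alpha-1}\frac{du}{u}.\tag{2}$$

Between arrivals, $\sigma_i$ is a Lipschitz function of the volume drained so far, so this process is well defined. We set $\sigma_i=0$ before the first arrival. The potential function and the virtual energy are

$$\Phi(t)=\sum_i\int_0^\infty\left(\frac{V_i(t,u)}{u}\right)^{\alpha}du,\qquad\mathcal E=\sum_i\int\sigma_i(t)^\alpha dt .$$

**Algorithm:**

- When job $j$ arrives, adopt the plan that minimizes $\|(T_v)\|_j+\Delta_j$, where $\Delta_j$ is the jump in $\Phi$ caused by the plan. Simultaneous arrivals are handled one at a time.
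- Give task $v$ the *window* $I_v=[\,a_j+\rho^{\ell(v)-1}T_v,\ a_j+\rho^{\ell(v)}T_v\,]$.
- At time $t$, server $i$ considers its unfinished tasks whose windows have opened. It executes the one whose window closes first, at speed $\kappa\,\mathcal M\sigma_i(t)$. If there is no such task, it idles.

A minimizing plan exists. There are finitely many assignments, and for each one the objective is continuous and tends to infinity when any $T_v$ tends to $0$ or $\infty$. The algorithm is online because $\mathcal M\sigma_i(t)$ depends only on the past. The main result of this section is as follows.

**Theorem 1.** *Let $\alpha\ge2$. On inputs of depth at most $d$, with any monotone norms $\|\cdot\|_j$, the algorithm has competitive ratio at most*

$$14\,\alpha\ln\alpha\left(\frac{19\alpha}{\ln\alpha}\right)^d$$

*against the non-migratory optimum.*

The proof uses three lemmas. The first records the two properties of the virtual queues that we need.

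**Lemma 1.** *(a) $V_i(t,u)\le2u\,\sigma_i(t)$ for all $i,t,u$. (b) $\alpha\mathcal E\le\sum_j\Delta_j$.*

*Proof.* (a) The function $V_i(t,\cdot)$ is nondecreasing. Restricting the integral in (2) to $[u,\infty)$ gives $\sigma_i^{\alpha-1}\ge(V_i(t,u)/u)^{\alpha-1}/(\alpha-1)$. Moreover, $(\alpha-1)^{1/(\alpha-1)}\le2$.

(b) Between arrivals, $V_i(t,u)$ decreases at rate $\sigma_i(t)$ whenever it is positive. By (2), $d\Phi/dt=-\alpha\sum_i\sigma_i^\alpha$. The claim follows since $\Phi$ starts at $0$ and stays nonnegative. ∎

The second lemma, proved in Appendix A, relates the real schedule to the virtual queues.

**Lemma 2.** *Every task is completed within its window, and $E\le4\sqrt\alpha\,\mathcal E$.*

If $v'\prec v$, then $\ell(v')\le\ell(v)-1$ and $T_{v'}\le T_v$, so $I_{v'}$ closes no later than $I_v$ opens. Lemma 2 therefore also shows that the schedule respects the precedence constraints.

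The third lemma is the main step. Its coefficient of $\mathcal E$ must be smaller than the coefficient $\alpha$ in Lemma 1(b), which leaves no room to lose a constant factor.

**Lemma 3.** $\displaystyle\sum_j\big(\|(T_v)\|_j+\Delta_j\big)\le14\,\alpha\ln\alpha\;F^o+2\alpha E^o+\left(\alpha-\tfrac12\right)\mathcal E .$

*Proof.* Let $\lambda=\alpha^{1/\alpha}$, and let $\zeta\ge4$ be a random variable with

$$\Pr[\zeta\le z]=\min\{1,\ \lambda(1-4/z)^{\alpha-1}\},\qquad z\ge4.\tag{3}$$

By Bernoulli's inequality, $\Pr[\zeta>z]\le4\alpha/z$. Also $\zeta\le8\alpha^2$, because $\lambda(1-\frac1{2\alpha})\ge(1+\frac{\ln2}{\alpha})(1-\frac1{2\alpha})\ge1$. Hence

$$\mathbb E[\zeta]\le4\alpha(1+\ln2\alpha)\le14\,\alpha\ln\alpha.\tag{4}$$

Fix a job $j$. Consider the plan that uses the servers of $\mathsf{OPT}$ and the horizons $\zeta f_v^o$. It is a valid plan, since $f^o_v$ increases along $\prec$. Let $\Delta_j(\zeta)$ be the jump it would cause. The algorithm chooses the best plan, so

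$$\|(T_v)\|_j+\Delta_j\le\mathbb E[\zeta]\,\|(f^o_v)\|_j+\mathbb E[\Delta_j(\zeta)].\tag{5}$$

Below, $V_i$ and $\sigma_i$ refer to the actual run of the algorithm, and do not depend on $\zeta$.

Fix a server and drop its index. Let $V^-(u)$ be the state of its queue just before job $j$ is added. Let $y_v(t)$ be the rate at which $\mathsf{OPT}$ executes task $v\in\mathrm{Job}_j$ on this server. We compute the jump by adding the new volume gradually, in the order in which $\mathsf{OPT}$ executes it. Define

$$Z(t,u)=\sum_{v:\ \zeta f^o_v\le u}\int_{a_j}^ty_v .$$

Differentiating $\int((V^-(u)+Z(t,u))/u)^\alpha du$ in $t$ shows that this server's share of $\Delta_j(\zeta)$ equals

$$\alpha\sum_{v\in\mathrm{Job}_j}\int y_v(t)\left[\int_{\zeta f^o_v}^\infty\left(\frac{V^-(u)+Z(t,u)}{u}\right)^{\alpha-1}\frac{du}{u}\right]dt.\tag{6}$$

Let $m=\mathcal M(\sigma+s^o)$. Only times $t\in[a_j,a_j+f_v^o]$ contribute to the term of $v$. For such $t$,

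$$V^-(u)+Z(t,u)\le V(t,u)+\int_{a_j}^t(\sigma+s^o)\le V(t,u)+f^o_v\,m(t).$$

Write $\theta=4f_v^o/u$. By (3), the expectation of the bracket in (6) is at most

$$\lambda\int_{4f^o_v}^\infty(1-\theta)^{\alpha-1}\left(\frac{V(t,u)}{u}+\theta\,\frac{m(t)}4\right)^{\alpha-1}\frac{du}{u}.\tag{7}$$

Since $\alpha-1\ge1$, convexity gives $(x+\theta y)^{\alpha-1}\le(1-\theta)^{2-\alpha}x^{\alpha-1}+\theta y^{\alpha-1}$. The integrand of (7), taken with respect to $du/u$, is thus at most

$$\left(\frac{V(t,u)}{u}\right)^{\alpha-1}+\theta(1-\theta)^{\alpha-1}\left(\frac{m(t)}4\right)^{\alpha-1}.$$

By (2), the first term integrates to at most $\sigma(t)^{\alpha-1}$. For the second, we use $|du/u|=|d\theta/\theta|$ and $\int_0^1(1-\theta)^{\alpha-1}d\theta=1/\alpha$. So (7) is at most $\lambda\sigma^{\alpha-1}+\frac\lambda\alpha(m/4)^{\alpha-1}$, a bound that does not depend on the task.

Summed over all tasks of all jobs, the rates $y_v(t)$ add up to at most $s^o(t)$. This server's share of $\sum_j\mathbb E[\Delta_j(\zeta)]$ is therefore at most

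$$\int\lambda s^o\left(\alpha\sigma^{\alpha-1}+(m/4)^{\alpha-1}\right)dt\le\int\left((\alpha+1)(s^o)^\alpha+(\alpha-1)\sigma^\alpha+(m/4)^\alpha\right)dt .$$

Here we applied Young's inequality $\alpha xy^{\alpha-1}\le x^\alpha+(\alpha-1)y^\alpha$ twice, with $x=\lambda s^o$ and $\lambda^\alpha=\alpha$. By Proposition 1 and convexity,

$$\int(m/4)^\alpha\le\int\left(\frac{\sigma+s^o}2\right)^\alpha\le\frac12\int\left(\sigma^\alpha+(s^o)^\alpha\right).$$

Summing over the servers gives $\sum_j\mathbb E[\Delta_j(\zeta)]\le(\alpha+\frac32)E^o+(\alpha-\frac12)\mathcal E$. Together with (4) and (5), this proves the lemma. ∎

*Proof of Theorem 1.* By Lemma 1(b), $\mathcal E$ is finite. Combining that lemma with Lemma 3,

$$\sum_j\|(T_v)\|_j+\tfrac12\mathcal E\le14\,\alpha\ln\alpha\,(F^o+E^o).$$

By Lemma 2, $f_v\le\rho^dT_v$ for every task, and $E\le4\sqrt\alpha\,\mathcal E\le\frac12\rho\,\mathcal E$. Hence $F+E$ is at most $\rho^d$ times the left side. ∎

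*Discussion:* The algorithm does not need to know $d$. On the arrival of a job, it fixes the server of every task and a time by which that task will be complete. The number of tasks never enters the analysis, because (6) charges volume and not individual tasks.

## IV. Bounded Depth: A Lower Bound

We next show that Theorem 1 is tight up to a factor $O_d(\log\alpha)$. In the inputs below, every task of one stage precedes every task of the next stage of the same job. For $d=2$, these are MapReduce jobs.

**Theorem 2.** *Fix $d\ge1$. For job based flow time plus energy on inputs of depth $d$, every randomized online algorithm has competitive ratio $\Omega_d(\alpha^{d+1}/\log^d\alpha)$ as $\alpha\to\infty$. This holds even if the algorithm may migrate tasks and $\mathsf{OPT}$ may not, all weights are $1$, and each task can run on at most two servers, with the same size on both.*

We construct a random input. Let $\alpha$ be sufficiently large in terms of $d$, and set

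$$\epsilon=\alpha^{(3d+4)/\alpha}-1,\qquad n=2\lfloor\alpha/2\rfloor,\qquad r=\left\lfloor\frac1{40d\epsilon}\right\rfloor,\qquad H_\ell=nr^\ell,\qquad H=H_d .$$

Then $H=\Theta_d(\alpha^{d+1}/\log^d\alpha)$ and $H\le\alpha^{d+1}$, so

$$(2H^3)^{1/\alpha}\le1+\epsilon.\tag{8}$$

Every job has weight $\omega=2^{-n}$, which suffices by Remark 1. Let $N=4H/\omega$ and $\delta=\omega/(10H^3)$.

A *stream of rate $x$* on a set of servers consists of single-task jobs of size $x\delta$, one every $\delta$ time units, that can run only on those servers. The time $[0,H)$ is divided into $H$ unit *rounds*. At the start of each round, $N$ identical *main jobs* of depth $d$ arrive.

**Stage 1.** Each block of $n$ consecutive rounds is a *tournament* on its own set $A_0$ of $2^n$ servers. Round $k=0,\dots,n-1$ of the tournament uses a set $A_k$ of $2^{n-k}$ servers, arranged in pairs. Let $x_k=|A_k|^{-1/\alpha}\in[\frac12,1]$.

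- Each main job of the round has one task of size $x_k/(2N)$ tied to each server of $A_k$.
- In the first half of the round, each pair receives a stream of rate $x_k$.
- An independent fair coin then selects a *winner* in each pair, and the winners form $A_{k+1}$. In the second half of the round, each winner receives its own stream of rate $x_k$.

The single server of $A_n$ is the *champion*. After the last round, it receives a stream of rate $1$ for $H_1$ time units.

**Stage $\ell$, for $2\le\ell\le d$.** The rounds are divided into consecutive *groups* of $H_{\ell-1}/2$ rounds, and each group has a new server. Each main job of the group has a single stage $\ell$ task, of size $1/N$, tied to that server. If the group starts at time $b$, its server receives a stream of rate $1$ during $[b+H_{\ell-1},\,b+H_{\ell-1}+H_\ell)$.

**Lemma 4.** *For every outcome of the coins, $C^{\mathsf{OPT}}\le8dH^2$.*

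*Proof.* In the first half of a round, the future winner of each pair executes its main tasks, and the loser serves the stream of the pair. In the second half, the winner serves its own stream, and the loser executes its main tasks. Both run at speed $x_k$, so the total power is $1$. For $\ell\ge2$, the stage $\ell$ tasks that arrive at time $a$ are executed at speed $1$ during $[a+\ell-1,a+\ell]$. This is before the stream on their server begins.

Every stream is served at its own rate, and so has one outstanding job. The energy and the stream flow time of one tournament or group therefore add up to at most $4H$. There are at most $dH$ tournaments and groups. The main jobs have total weight $4H^2$, and each has flow time at most $d$. ∎

Now fix an online algorithm. If its expected cost exceeds $H^3$, then Theorem 2 follows from Lemma 4. We therefore assume that $\mathbb E[C]\le H^3$.

Call a stream job *slow* if its flow time exceeds $1/10$. The expected number of slow jobs is at most $10H^3/\omega$, so their expected total size is at most $1$. Let $\phi_\ell$ be the expected fraction of main jobs that have not completed stage $\ell$ within $H_\ell$ time units of their arrival.

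**Lemma 5.** $\phi_1\ge1/10$.

*Proof.* Fix a tournament, and let $X=\sum_kx_k\in[n/2,n]$. Let $t^*$ be the time $H_1+1$ after the end of its last round.

Given the history before the coins of round $k$ are tossed, the champion is uniform on $A_k$. Given the history up to the end of that round, it is uniform on $A_{k+1}$. Its expected energy in round $k$ is thus at most $2H^3/|A_k|=2H^3x_k^\alpha$. By (1) and (8), its expected work in that round is at most $(1+\epsilon)x_k$. Applying (1) also to the last $H_1+1$ time units, its expected work up to $t^*$ is at most $(1+\epsilon)(X+H_1+1)$.

Next we count its work on streams. Apart from slow jobs, the pair streams of round $k$ receive at least $0.4x_k|A_k|/2$ work in the first half of the round. The champion is uniform on $A_k$ at that point, so its expected share of this amount is $0.2x_k$. The champion's own streams have total size $X/2+H_1$, and all but the slow jobs finish by $t^*$. Its expected work on streams up to $t^*$ is therefore at least $0.7X+H_1-1$.

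The main tasks tied to the champion have total size $X/2$. The expected volume of them that remains at time $t^*$ is at least

$$0.2X-\epsilon(X+H_1+1)-2\ \ge\ \frac n{10}-\frac n{40}-\epsilon(n+1)-2\ \ge\ \frac n{20}.$$

Each main job contributes at most $1/(2N)$ to this volume. In expectation, at least $nN/10$ of the tournament's $nN$ main jobs are therefore still in stage 1 at time $t^*$. ∎

**Lemma 6.** *For $2\le\ell\le d$, $\ \phi_\ell\ge\phi_{\ell-1}-\frac1{20d}-\frac6n$.*

*Proof.* Fix a stage $\ell$ group that starts at time $b$. Its jobs that are counted by $\phi_{\ell-1}$ cannot begin stage $\ell$ before time $b+H_{\ell-1}$. By (1) and (8), the group's server does expected work at most $(1+\epsilon)(H_\ell+1)$ in the next $H_\ell+1$ time units. In expectation, at least $H_\ell-1$ of this goes to the stream, which leaves at most $\epsilon H_\ell+3$ for main jobs.

By the end of this period, every job of the group has been present for more than $H_\ell$ time units. The stage $\ell$ tasks of the group have equal sizes and total size $H_{\ell-1}/2$. Averaging over the groups,

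$$\phi_\ell\ge\phi_{\ell-1}-\frac{\epsilon H_\ell+3}{H_{\ell-1}/2}\ge\phi_{\ell-1}-2\epsilon r-\frac6n,$$

and $2\epsilon r\le\frac1{20d}$. ∎

*Proof of Theorem 2.* Lemmas 5 and 6 give $\phi_d\ge1/20$ once $n\ge120d^2$. The main jobs have total weight $4H^2$, so $\mathbb E[C]\ge H^3/5$. By Lemma 4, the ratio is at least $H/(40d)$ on some outcome of the coins. ∎

**Remark 2.** For $d\ge2$, the same bound holds for unweighted task based flow time. Merge the $N$ main jobs of each round into one job, adding the sizes of corresponding tasks in stages $1,\dots,d-1$ and keeping the $N$ tasks of stage $d$ separate. Give every task weight $\omega$. The bound of Lemma 4 grows by at most $2dH$. Lemmas 5 and 6 hold with the same proofs, where $\phi_d$ now counts the tasks of stage $d$.

*Discussion:* The tournament builds a backlog worth $\Theta(\alpha)$ rounds. The algorithm can afford only a fraction $\epsilon$ of spare speed, so each stage multiplies the delay by $\Theta_d(1/\epsilon)$. Parallel tasks are costly even without precedence: for $d=1$ the ratio is $\Omega(\alpha^2/\log\alpha)$, compared with $O(\alpha/\log\alpha)$ for single-task jobs [7].

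## V. Arbitrary Depth

The growth of the ratio with the depth eventually stops, but only at a level that is super-exponential in $\alpha$.

**Theorem 3.** *Let $\alpha>1$ and let the depth be arbitrary. Suppose that migration is either allowed to both the algorithm and $\mathsf{OPT}$, or to neither.*

*(a) For any monotone norms $\|\cdot\|_j$, there is a deterministic algorithm with competitive ratio at most $(\alpha/\ln2)^\alpha$.*

*(b) For job based flow time plus energy, every randomized algorithm has competitive ratio at least $\frac13(\sqrt\alpha/21)^\alpha$. This holds even if all weights are $1$ and each task is tied to one server.*

Part (a) is proved in Appendix B. For part (b), note that a job with many short stages must advance on all of its servers at nearly the same pace. We use such jobs at about $\alpha$ time scales. $\mathsf{OPT}$ runs each job in a slot during which the smaller scales avoid its servers. An online algorithm misses some of these slots, and the missed work of all the scales lands on the same servers.

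Let $c=\sqrt\alpha/21$. We may assume that $c\ge1$, since the claim is trivial otherwise. Set

$$n=\lfloor\alpha\rfloor,\qquad M=\lceil24c\rceil,\qquad Q=8\lceil8Mc^\alpha\rceil,\qquad L=(QM(M+1))^n .$$

**Time.** The interval $[0,L)$ has level $n$. An interval of level $k\ge1$ is divided evenly into $Q$ *blocks*. Each block is divided into *phases* $0,1,\dots,M$, and each phase into $M$ *slots*. Every slot is an interval of level $k-1$. Intervals of level $0$ have unit length.

**Gates.** Each block has $M$ new servers, called *gates*. Each gate has $M$ jobs, which arrive at the start of the block. For the $h$-th gate of the block, an independent uniformly random bijection makes its jobs the *owners* of the $h$-th slots of phases $1,\dots,M$. The owner in phase $1$ is the *first job* of the gate. Slots in phase $0$ have no owner. For a gate $g$, let $\tau_g$ be the length of a slot in its block.

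**Workers.** The other servers are *workers*. There is one for every binary vector that has one bit per job. Let $N$ be their number. For an interval $I$ of any level, let $A(I)$ be the set of workers that have bit $0$ for the owner of every slot containing $I$, including $I$ itself. Then $|A(I)|\ge2^{-n}N$. If job $j$ belongs to one of the $Q$ blocks of $I$, let $S_j$ be the set of workers in $A(I)$ that have bit $1$ for $j$.

**Tasks.** Let $x=(N/(nM))^{1/\alpha}$. A job $j$ of gate $g$ begins with one task of size $xM\tau_g$, tied to $g$. It then has $2L$ further stages, each with one task of size $\tau_g/(2L)$ tied to each worker in $S_j$. Every task of a stage precedes every task of the next. All jobs have weight $w=N/(nM^2)$.

**Lemma 7.** *For every outcome, $C^{\mathsf{OPT}}\le3NL$.*

*Proof.* Execute the gate task of each job at speed $x$ in the phase before the one containing its slot. Execute its other stages at speed $1$ in its slot. Two jobs that use workers at the same time own nested slots. Their sets $S_j$ are disjoint, since they differ in the bit of the outer job. At any time, the power of the workers is therefore at most $N$, the power of the gates is at most $nMx^\alpha=N$, and the outstanding weight is at most $nM^2w=N$. ∎

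*Proof of Theorem 3(b).* By Lemma 7, it suffices to derive a contradiction from $\mathbb E[C]\le c^\alpha NL$. Give the first job of gate $g$ the *mass* $\tau_g$. The blocks of each level partition $[0,L)$, so the total mass is $\Lambda=nL/(M+1)$. Since $M(M+1)\le2^\alpha$,

$$c^\alpha NL=c^\alpha wM^2(M+1)\Lambda=(cx)^\alpha M(M+1)\Lambda\le(2cx)^\alpha\Lambda.\tag{9}$$

Call a first job *early* if its gate task is complete by the end of its slot. For gate $g$, the time from the start of the block to the start of that slot is at most $2M\tau_g$. By (1) and (9), the gates do expected work at most $4cxM\Lambda$ in these periods. The bijection of a gate affects only jobs that arrive during the slots it assigns. In these periods the algorithm therefore acts independently of which job is first, and the first jobs receive a $1/M$ share of the expected work.

During the slots of their first jobs, the gates do expected work at most $2cx\Lambda$, again by (1) and (9). A gate task has size $xM\tau_g$, so the expected mass of the early jobs is at most $6c\Lambda/M\le\Lambda/4$.

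Call a first job from a block of $I$ *late* if it is unfinished when $I$ ends. The jobs from the last $Q/8$ blocks of the intervals have total mass $\Lambda/8$. Any other late job has flow time at least $QM(M+1)\tau_g/8$. By (9), the expected mass of these other late jobs is at most $8c^\alpha M\Lambda/Q\le\Lambda/8$.

Thus the first jobs that are neither early nor late have expected mass at least $\Lambda/2$. Let $j$ be such a job, from gate $g$ in a block of $I$. All of its worker stages are executed in level $0$ intervals $U\subset I$ that lie outside its own slot. For every such $U$, we have $A(U)\subseteq A(I)$ and the bit of $j$ is unconstrained. Hence exactly half of $A(U)$ lies in $S_j$.

If $q_U$ worker stages of $j$ finish during $U$, then every worker in $S_j$ does at least $(q_U-1)\tau_g/(2L)$ work on $j$ during $U$. The numbers $q_U$ add up to $2L$, and there are at most $L$ intervals $U$. For $t\in U$, let $\bar s(t)$ be the average speed of the workers in $A(U)$. It follows that $j$ contributes at least $\tau_g/4$ to $\int_0^L\bar s$. Summing over these jobs,

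$$\mathbb E\int_0^L\bar s\ \ge\ \frac\Lambda8=\frac{nL}{8(M+1)} .$$

On the other hand, convexity and $|A(U)|\ge2^{-n}N$ give $\mathbb E\int_0^L\bar s^{\,\alpha}\le2^nc^\alpha L$. By Hölder's inequality, $\mathbb E\int_0^L\bar s\le2cL$. Therefore

$$\lfloor\alpha\rfloor\le16c(M+1)\le416c^2=\tfrac{416}{441}\,\alpha .$$

This is false, since $c\ge1$ means $\alpha\ge441$. ∎

*Discussion:* No placement decisions arise in this input, so the loss comes entirely from timing. For small $\alpha$, part (a) gives a better constant than Theorem 1. The advantage of Theorem 1 lies in its growth with $\alpha$.

## VI. Conclusions

With precedence constraints within jobs, flow time plus energy on unrelated servers admits a competitive ratio that depends only on $\alpha$. For job based flow time, the best ratio is $\alpha^{d+1}$ up to logarithmic factors at fixed depth $d$ without migration, and $\alpha^{\Theta(\alpha)}$ at arbitrary depth.

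We have not closed the logarithmic gap between Theorems 1 and 2, or the gap between the exponents $\alpha/2$ and $\alpha$ in Theorem 3. It is also open whether the bound of Theorem 1 can be achieved against a migratory optimum, or in polynomial time.

## Appendix A: Proof of Lemma 2

Since $\rho-1\ge18\alpha/\ln\alpha$, we have $\kappa\le1+\frac{\ln\alpha}{2\alpha}$, and so $\kappa^\alpha\le\sqrt\alpha$. Proposition 1 then gives $E\le4\sqrt\alpha\,\mathcal E$.

Fix a server and drop its index. Suppose that some task is unfinished when its window closes at time $t_1$. Following the standard argument for earliest deadline first [24], let $t_0$ be the earliest time such that, throughout $(t_0,t_1)$, the server executes tasks whose windows close by $t_1$. The windows of these tasks, and of the unfinished task, lie in $[t_0,t_1]$.

Let $W$ be the total size of this server's tasks whose windows lie in $[t_0,t_1]$. Then $W>\kappa\int_{t_0}^{t_1}\mathcal M\sigma$. Put $b=t_0-(t_1-t_0)/(\rho-1)$. We obtain a contradiction by proving

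$$W\le\left(1+\frac8\rho\right)\int_b^{t_1}\sigma\qquad\text{and}\qquad\int_{t_0}^{t_1}\mathcal M\sigma\ge\left(1-\frac1\rho\right)\int_b^{t_1}\sigma.\tag{10}$$

*First inequality.* Let $v$ be a task counted in $W$, with arrival time $a$. Its window opens exactly $|I_v|/(\rho-1)$ after $a$, so $a\ge b$. Moreover, $a+\rho T_v\le t_1$.

For $k\ge0$, let

$$J_k=\big(t_1-2^{-k}(t_1-b),\ t_1-2^{-k-1}(t_1-b)\big).$$

Choose $z_k\in J_k$ with $|J_k|\,\sigma(z_k)\le\int_{J_k}\sigma$, and let $z_{-1}=b$. The intervals $[z_{k-1},z_k)$ partition $[b,t_1)$.

A task counted in $W$ that arrives in $[z_{k-1},z_k)$ has horizon at most $(t_1-z_{k-1})/\rho\le4|J_k|/\rho$. Each unit of its virtual volume is either drained by time $z_k$ or is still in the queue at that time. By Lemma 1(a), the total size of these tasks is at most

$$\int_{z_{k-1}}^{z_k}\sigma+V\!\left(z_k,\frac{4|J_k|}\rho\right)\le\int_{z_{k-1}}^{z_k}\sigma+\frac8\rho\int_{J_k}\sigma .$$

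Summing over $k$ gives the first inequality of (10).

*Second inequality.* Let $h(t)=\frac1{t-b}\int_b^t\sigma$. For almost every $t\in[t_0,t_1]$, both $h(t)$ and $\sigma(t)$ are at most $\mathcal M\sigma(t)$. Hence

$$\frac d{dt}\big[(t-t_0)h(t)\big]=\frac{t_0-b}{t-b}\,h(t)+\frac{t-t_0}{t-b}\,\sigma(t)\le\mathcal M\sigma(t).$$

Integrating gives $\int_{t_0}^{t_1}\mathcal M\sigma\ge(t_1-t_0)h(t_1)$. This is the second inequality of (10), because $(t_1-t_0)/(t_1-b)=1-1/\rho$. ∎

## Appendix B: Proof of Theorem 3(a)

We follow the greedy argument of [15], [16]. For a vector $y=(y_i(t))$ of speed functions, let $e(y)=\sum_i\int y_i^\alpha$. A feasible schedule of job $j$ on its own has a delay cost $F_j$ and a vector of speeds $y_j$. Such schedules can be run together, by adding their speeds on each server.

Number the jobs in order of arrival, and let $Y_j=y_1+\dots+y_j$. When job $j$ arrives, the algorithm commits to a schedule for it that minimizes

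$$F_j+e(Y_{j-1}+y_j)-e(Y_{j-1})$$

to within a factor $1+\eta$, where $\eta>0$ is chosen below.

Let $Y$ be the final vector of speeds. Let $y_j^o$ be the speeds that $\mathsf{OPT}$ devotes to job $j$, and let $Y^o=\sum_jy^o_j$. The schedule that $\mathsf{OPT}$ uses for $j$ is one of the candidates. By convexity, the increment $(x+y)^\alpha-x^\alpha$ is nondecreasing in $x$ and superadditive in $y$. Summing over the jobs,

$$\frac{F+E}{1+\eta}\le F^o+\sum_j\big(e(Y+y_j^o)-e(Y)\big)\le F^o+e(Y+Y^o)-E .$$

Let $\theta=2^{-1/\alpha}\in(\frac12,1)$. Convexity gives $e(Y+Y^o)\le\theta^{1-\alpha}E+(1-\theta)^{1-\alpha}E^o$, and $\theta^{1-\alpha}=2\theta$. Therefore

$$\left(\frac1{1+\eta}+1-2\theta\right)(F+E)\le(1-\theta)^{1-\alpha}(F^o+E^o).$$

As $\eta\to0$, the resulting ratio tends to $\frac12(1-\theta)^{-\alpha}=(2^{1/\alpha}-1)^{-\alpha}$. This is strictly smaller than $(\alpha/\ln2)^\alpha$, so a sufficiently small $\eta$, depending only on $\alpha$, proves the claim. ∎
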